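# Bernstein–von Mises Theorem for Nonlocal Priors and a Sharp Barrier for All Fixed Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlocal priors can select the true regression model consistently without being adjusted to the sample size $n$ or the number of covariates $p$. This paper determines when an unadjusted prior can also quantify uncertainty correctly. For regularly growing $p\ge n^{1/2+\epsilon}$, some such prior satisfies the Bernstein–von Mises theorem uniformly over $s$-sparse signals of size down to the order $\sqrt{\log p/n}$ if and only if $s\log p=o(\log^2 n)$. Necessity requires no smoothness or independence of the prior. Sufficiency follows from an exact formula for the limiting Hellinger error under nonlocal priors, obtained for both known and unknown error variance.

## 1. Introduction

The Bernstein–von Mises (BVM) theorem is the usual reason for reading a credible set as a confidence set. In sparse regression, its oracle form says that the posterior approaches the normal law that one would use if the true model were known.

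Results of this type are due to Castillo et al. (2015), Song and Liang (2017) and Martin and Ning (2020). Li and Lu (2026) obtain one for generalized linear models with signals as small as $\sqrt{\log p/n}$, the order needed for support recovery. The priors in these papers are adjusted to $p$.

The nonlocal priors of Johnson and Rossell (2010, 2012) offer another route. Their densities vanish at zero, which speeds up the rejection of spurious variables. With equal model weights they remain selection consistent beyond $p\approx\sqrt n$, where local priors fail. Shin et al. (2018) treat $p\gg n$ with a growing scale parameter. Rossell and Telesca (2017) show that the effect on estimates of fixed nonzero coefficients is negligible. Fang and Ghosh (2024) prove a BVM theorem for the product moment prior under the conditions of Johnson and Rossell, with known variance. They leave unknown variance and uncertainty quantification open.

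Our objective is to decide whether nonlocality, or any other shape of prior, can replace a multiplicity adjustment without loss. Call a prior *fixed* if it does not change with $n$ or $p$. The main result, Theorem 3, concerns regularly growing $p\ge n^{1/2+\epsilon}$. It says that a fixed prior satisfying the oracle BVM theorem at the optimal signal strength exists if and only if
$$s\log p=o(\log^2 n).$$
For polynomial $p$, no fixed prior can therefore handle even $\log n$ active variables. A normal prior with a multiplicity adjustment handles $s=o(n)$.

We also find the exact BVM error of nonlocal priors, including the unknown variance case, and the weakest signals that fixed product priors can handle. These obstructions differ from those of Leeb and Pötscher (2005) and Yang (2005), which come from coefficients too small to be detected. Here every coefficient is detectable, and the oracle law is attainable by other priors.

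Section 2 collects preliminaries. Section 3 treats nonlocal priors, and Section 4 treats all fixed priors. Section 5 contains a discussion, and the proofs are in Section 6.

## 2. Some Preliminary Results

### 2.1 The Hellinger criterion

Let $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2\in[0,2]$. The value $2$ means mutual singularity, and $H^2/2\le TV\le H$. If $R$ is the $Q$-density of the absolutely continuous part of $P$, then
$$H^2(P,Q)=2-2\int\sqrt R\,dQ\ \ge\int(\sqrt R-1)^2dQ.\tag{1}$$
For every event $T$, we also have $1-H^2/2\le\sqrt{P(T)}+\sqrt{Q(T^c)}$.

### 2.2 Bounds for normal distributions

**Lemma 1.**

(i) $P(\chi^2_m>x)\le 2^{m/2}e^{-x/4}$.

(ii) If $u\sim N(0,I)$ and $\varphi$ is $c$-Lipschitz, then $\operatorname{Var}\varphi(u)\le E|\nabla\varphi(u)|^2$ and $Ee^{\varphi(u)-E\varphi(u)}\le e^{c^2/2}$.

(iii) For a Borel set $T$, the function $y\mapsto\Phi^{-1}\{N(y,I)(T)\}$ is 1-Lipschitz, unless it is identically $\pm\infty$.

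(iv) If $\xi_0,\dots,\xi_3$ are i.i.d. vectors and $\ell$ is real and measurable, then
$$E\min\{1,|\ell(\xi_0+\xi_1)-\ell(\xi_2+\xi_3)|\}\le2E\min\{1,|\ell(\xi_0+\xi_1)-\ell(\xi_0+\xi_2)|\}.$$

*Proof.* Part (i) is Markov's inequality. For (ii), see Theorems 3.20 and 5.5 of Boucheron et al. (2013). Part (iii) follows from the Neyman–Pearson lemma.

Part (iv) is the classical maximal correlation argument. Let $\psi\in L^2(\mathbb R)$ be the indicator of $[\ell(\xi_0+\xi_1),\ell(\xi_0+\xi_1)+1]$. The centered projections $E(\psi\mid\xi_0)$ and $E(\psi\mid\xi_1)$ are orthogonal and have equal variance. Hence $E\operatorname{Var}(\psi\mid\xi_0)\ge\frac12\operatorname{Var}\psi$, which is the claim. ∎

### 2.3 Notations

The model is $Y=X\beta+\sigma z$, where $X$ is $n\times p$ and $z\sim N_n(0,I)$. Priors are supported on models $S\subset\{1,\dots,p\}$ with $|S|\le q=q_n$. Throughout we assume that, for a constant $\kappa\ge1$,
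$$\kappa^{-1}I\preceq X_S^TX_S/n\preceq\kappa I\qquad\text{whenever }|S|\le2q.\tag{2}$$
Let $P_S$ be the projection on the columns of $X_S$, and let $Q_S=I-P_S$ and $L=\log(np)$.

The true parameters are $\beta_0$ and a fixed $\sigma_0$. The support of $\beta_0$ is $t$, with $s=|t|\le q$, and $\theta=\beta_0/\sigma_0$. Put $\Sigma_t=(X_t^TX_t)^{-1}$ and $\hat\beta=\Sigma_tX_t^TY$. Laws on $\mathbb R^t$ are embedded in $\mathbb R^p$ by setting the other coordinates to zero. The *BVM error* is
$$\mathcal E_n(\beta_0)=E_0H^2\big(\Pi(\cdot\mid Y),\,N(\hat\beta,\sigma_0^2\Sigma_t)\big).$$
When $t=\emptyset$, the normal law is read as $\delta_0$. The letters $c,C$ denote generic positive constants.

## 3. Bernstein–von Mises theorem for nonlocal priors

Give model $S$ the weight $w(S)$. Given $S$ and $\sigma$, let $\beta_j/\sigma$, $j\in S$, be independent with density $\pi=e^{-V}$. In this section $w$, $\pi$ and $\beta_0$ may all depend on $n$. The standard nonlocal densities are
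$$\text{pMOM: } \pi\propto x^{2r}e^{-x^2/(2\tau)},\qquad \text{piMOM: }\pi\propto|x|^{-r-1}e^{-\tau/x^2},\qquad\text{peMOM: }\pi\propto e^{-\tau/x^2-x^2/(2\tau)}.$$

For $j\in t$, let $I_j=\{x:|x-\theta_j|\le|\theta_j|/2\}$ and $V_j=\max(0,\sup_{I_j}V)$. For constants $K,M\ge1$ and $0<\delta\le1$, and a sequence $\omega\le1$, assume the following.

- **(A1)** $\pi\le K$. On $0<|x|\le2M$, $V$ is $C^2$ and $|xV''(x)|\le K(1+|V'(x)|)$.
- **(A2)** $w(t)>0$ and $w(S)/w(t)\le K\omega^{|S\setminus t|}e^{KL|t\setminus S|}$.
- **(A3)** $e^{\delta L}p\,\omega\int e^{-cnx^2}\pi(x)dx\to0$ for every $c>0$.
- **(A4)** For $j\in t$, $|\theta_j|\le M$ and $n\theta_j^2\ge A_0(L+V_j)$, where $A_0=160\kappa(K+3)/\delta$.

The three densities satisfy (A1) when $\tau$ is bounded away from zero, and so does the standard normal density. Equal weights satisfy (A2) with $\omega=1$. In that case (A3) holds for pMOM if $p\le n^{r+1/2-\epsilon}$, and for piMOM and peMOM if $L=o(\sqrt{n\tau})$.

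The BVM error is governed by
$$D_n=g^T\Sigma_t\,g,\qquad g=(V'(\theta_j))_{j\in t}.$$

### 3.1 Known $\sigma^2$ case

**Theorem 1.** *Let $\sigma=\sigma_0$ be known, and assume (A1)–(A4). Then*
$$\mathcal E_n(\beta_0)=2\big(1-e^{-D_n/8}\big)+o(1).$$
*If $D_n$ is bounded, then $E_0H^2\big(\Pi(\cdot\mid Y),N(\hat\beta-\sigma_0\Sigma_tg,\ \sigma_0^2\Sigma_t)\big)\to0$.*

### 3.2 Unknown $\sigma^2$ case

**Theorem 2.** *Let $\sigma^2\sim IG(a_0/2,b_0/2)$ with fixed $a_0,b_0>0$. Assume (A1)–(A4), $s^2=o(n)$ and $\sum_{j\in t}V_j=o(n)$. Assume also that either $qL=o(n)$ or $\limsup p/n<1$. Then both conclusions of Theorem 1 hold for the marginal posterior of $\beta$.*

**Remark 1.** By (2), $D_n\asymp|g|^2/n$. So, under the conditions of either theorem and $s=o(n)$, the BVM theorem holds if and only if
$$\sum_{j\in t}\theta_j^{-2}=o(n)\quad\text{(pMOM)},\qquad\qquad\tau^2\sum_{j\in t}\theta_j^{-6}=o(n)\quad\text{(piMOM, peMOM)}.$$
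Fixed coefficients and fixed $\tau$ satisfy these criteria. This answers the unknown variance question of Fang and Ghosh (2024) for the identity scale matrix. With the tuning $\log p\ll\tau\ll n$ of Shin et al. (2018), the BVM theorem fails even for fixed nonzero coefficients once $\log p\ge\sqrt n$.

**Remark 2.** The error is a bias, and it reduces coverage. For bounded $D_n$ and $g\neq0$, the equal-tailed credible interval of level $2\Phi(u)-1$ for $g^T\beta_t$ has coverage $\Phi(u-\sqrt{D_n})-\Phi(-u-\sqrt{D_n})+o(1)$. If the active coefficients are equal, this functional is a multiple of their sum.

## 4. Bernstein–von Mises theorem for fixed priors

In this section $\sigma=1$ is known. A *fixed prior* is specified by finite measures $\mu_k$ on $(\mathbb R\setminus\{0\})^k$, $k\ge1$, that do not depend on $n$. At sample size $n$ the prior is proportional to
$$\delta_0+\sum_{1\le|S|\le q}\mu_{|S|}(d\beta_S)\otimes\delta_0(d\beta_{S^c}).$$
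The $\mu_k$ may be rough, dependent or hierarchical, and their total masses may impose any fixed penalty on model size. If $\mu_k=\mu_1^{\otimes k}$, we speak of a *fixed product prior*.

Write $\mathcal E_n(s,\rho)$ for the supremum of $\mathcal E_n(\beta_0)$ over vectors with at most $s$ nonzero coordinates, each of absolute value in $[\rho,1]$.

### 4.1 Transporting prior mass to the origin

The idea is that the BVM theorem at sample size $n$ makes the prior nearly flat at scale $n^{-1/2}$. A fixed prior must meet this requirement for every $n$, which limits how quickly it can vanish at the origin.

Let $\Sigma$ be a $k\times k$ covariance matrix with eigenvalues in $[1/(\kappa n),\kappa/n]$, and put $\Gamma_\theta=N(\theta,2\Sigma)$. We say that $f:\mathbb R^k\to[0,\infty)$ has *property $T(n,\rho,\alpha,h)$ with respect to $\Sigma$* if
$$\Gamma_\theta(\log f\ge l)\ge\alpha/2\quad\Longrightarrow\quad\Gamma_{\theta'}(\log f\ge l-h)\ge\alpha$$
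for all real $l$ and all $\theta,\theta'\in[\rho,1]^k$ with $|\theta-\theta'|\le(\kappa n)^{-1/2}$.

**Lemma 2.** *Take any prior, and let $t=\{1,\dots,k\}$ with $k\le q$. Let $f$ be proportional to the density of the absolutely continuous part of the prior on model $t$. Suppose that the BVM error is at most $\epsilon$ for every true value in $[\rho,1]^t$. There are constants $\epsilon_0,C$, depending only on $\kappa$, such that:*

*(i) If $\epsilon\le\epsilon_0$, then $f$ has $T(n,\rho,\frac12,C\sqrt\epsilon)$ with respect to $\Sigma_t$.*

*(ii) If $\epsilon\le2-\epsilon_1$ with $\epsilon_1>0$, then $f$ has $T(n,\rho,\alpha,h)$ with respect to $\Sigma_t$, where $\alpha,h>0$ depend only on $\epsilon_1$.*

*(iii) If $\epsilon\le\epsilon_0$ and $f(x)=\prod_j\pi(x_j)$, then $\pi$ has $T(n,\rho,\frac12,C\epsilon^{1/4}/\sqrt k)$ with respect to the scalar $1/(\kappa n)$. Moreover, $\Gamma_\rho(\pi>0)\ge0.9$.*

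**Lemma 3.** *Let $n_i=2^in_0$ and $1/3\ge\rho_0\ge\dots\ge\rho_J$. Suppose that $n_i\rho_i^2$ is nondecreasing and at least $4\kappa\log(8k/\alpha)$. Let $f$ have $T(n_i,\rho_i,\alpha,h_i)$ with respect to $\Sigma_i$ for $0\le i\le J$. If $N(\rho_0\mathbf 1,2\Sigma_0)(\log f\ge l)\ge\alpha/2$, then*
$$\log\int_{[0,4\rho_J]^k}f\ \ge\ l+\log\frac\alpha2+k\log\rho_J-6\sum_{i=0}^Jh_i\rho_i\sqrt{\kappa kn_i}.$$

Recognizing the null model imposes a bound in the opposite direction.

**Lemma 4.** *Take a fixed prior. Suppose that, at sample size $m$ and $\beta_0=0$, we have $\Pi(\beta=0\mid Y)\ge\alpha$ with probability at least $\alpha$. Then for $1\le k\le q_m$ and $r>0$,*
$$\log\mu_k([0,r]^k)\le-k\log(p_m/k)+C(1+kmr^2),$$
*where $C$ depends only on $\kappa$ and $\alpha$.*

### 4.2 The barrier

Let $s_n$ be nondecreasing, with $1\le s_n\le q_n$. Assume that
$$\log p_n\sim P(n)=c_0n^\gamma(\log n)^\nu,\qquad0\le\gamma<1,\quad\nu\ge0,\qquad\lim\frac{P(n)}{\log n}>\frac12.\tag{3}$$
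The limit may be infinite. Comparing Lemmas 3 and 4 leads to the main theorem.

**Theorem 3.** *Assume (3). Let $\rho_n=A\sqrt{\log p_n/n}$ and $\Delta_n=s_n\log p_n/\log^2n$.*

*(i) If $\Delta_n\to0$, then $\mathcal E_n(s_n,\rho_n)\to0$ for large $A$ under the fixed product prior with density*
$$\pi(x)\propto\exp\{-x^2/2-r\log^\nu(e+x^{-2})\},\qquad r>c_0.$$

*(ii) If $\limsup\Delta_n>0$, then $\limsup\mathcal E_n(s_n,\rho_n)>0$ for every fixed prior and every $A>0$.*

*(iii) If $\limsup\Delta_n=\infty$, then $\limsup\mathcal E_n(s_n,\rho_n)=2$ for every fixed prior and every $A>0$.*

**Remark 3.** The barrier concerns only fixed priors with $p$ beyond $\sqrt n$. Take $\pi$ standard normal and signals above a large multiple of $\sqrt{L/n}$. Theorem 1 gives the BVM theorem for every $s\le q$ with $s=o(n)$ if $w(S)\propto p^{-2|S|}$. It does the same with equal weights if $p\le n^{1/2-\epsilon}$.

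Beyond the barrier one may ask for stronger signals. For product priors the required exponent can be found exactly.

**Theorem 4.** *Assume (3).*

*(i) Let $s_n=\lceil n^\zeta\rceil$ with $0\le\zeta<1$, and let $0<a<1/2$. A fixed product prior with $\mathcal E_n(s_n,n^{-a})\to0$ exists if and only if*
$$a<a^*=\frac{(1-\gamma)(1-\zeta)}{2(1+\gamma)}.$$
*In that range one can take $\pi(x)\propto\exp(-x^2/2-|x|^{-2r})$ for a suitable $r>0$.*

*(ii) Let the active coefficients be a priori independent, with any fixed density $\pi$ such that $\pi(x)\to0$ as $x\to0$. Let the model weights be arbitrary, possibly depending on $n$ and $p$. If $s_n\ge\log p_n\log^3n$, then $\limsup\mathcal E_n(s_n,A\sqrt{\log p_n/n})>0$ for every $A>0$.*

Thus the inverse moment kernels of Johnson and Rossell (2010) attain the best exponent among fixed product priors. By Remark 3, adjusted priors reach every $a<(1-\gamma)/2$. Part (ii) shows that adjusting the model weights does not repair a fixed nonlocal density.

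### 4.3 A single coefficient

The order $\log^2n$ already appears in testing one normal mean, where it can be stated directly in terms of coverage. Let $y\sim N(\beta,1/n)$. Let the prior be a mixture, with fixed positive weights, of $\delta_0$ and a symmetric probability measure $\mu$ on $\mathbb R\setminus\{0\}$. The Bayes factor $BF_n(y)=\int e^{nyx-nx^2/2}\mu(dx)$ is smallest at $y=0$. So $e_n=-\log BF_n(0)$ is the strongest possible evidence for the null.

**Theorem 5.** *If $\limsup e_n/\log^2n=\infty$, there are sample sizes $n_i\to\infty$ and true means $\theta_i>0$ under which*
$$BF_{n_i}(y)\to\infty\qquad\text{and}\qquad\Pi(\beta\le\theta_i\mid y)\to0$$
*in probability. Thus the effect is detected, but every equal-tailed credible interval of fixed level has coverage tending to zero.*

## 5. Discussion

When $p$ exceeds $\sqrt n$ by a power of $n$, an unadjusted prior has to exclude spurious variables by vanishing near zero. The resulting slope pushes small true coefficients outward. Theorem 3 shows that this effect can be made negligible exactly when $s\log p=o(\log^2n)$. Outside that range, an oracle BVM theorem at the optimal signal strength requires a prior that changes with the size of the problem. For a given nonlocal prior, $D_n$ measures the loss.

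The impossibility results concern known variance and the worst case over detectable signals, and they hold along subsequences. They do not conflict with BVM theorems for a fixed coefficient vector. It remains open to find the smallest possible error when $\Delta_n$ has a positive finite limit, and to extend the barrier to generalized linear models.

## 6. Proofs

**Proof of Theorem 1.** Rescale so that $\sigma_0=1$, and write $\Sigma=\Sigma_t$. To prepare for Theorem 2, we condition on $\lambda=1/\sigma$ and work uniformly over $|\lambda-1|\le\eta_n$, for an arbitrary sequence $\eta_n\to0$. Theorem 1 is the case $\eta_n=0$. By passing to subsequences, we may assume that $D_n$ is bounded or tends to infinity.

Put $x=\lambda\beta$. Its likelihood is proportional to $\exp(-|\lambda Y-Xx|^2/2)$, and its active coordinates have prior density $\pi$.

Let $W_j$ equal $V$ on $I_j$, extended continuously by constants outside $I_j$. Put $W(x)=\sum_{j\in t}W_j(x_j)$ and $\Lambda_j=1+|g_j|$. By (A1) and Gronwall's inequality, $1+|V'|\le2^K\Lambda_j$ on $I_j$. Therefore, almost everywhere,
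$$|W_j'(x)|\le C\Lambda_j,\qquad|W_j'(x)-g_j|\le C\Lambda_j\frac{|x-\theta_j|}{|\theta_j|}.\tag{4}$$
Also $\sum_j\Lambda_j^2\le2n(1+\kappa D_n)$.

*Step 1: the true model, for bounded $D_n$.* Here $W$ is $C\sqrt n$-Lipschitz. Define
$$Z=\int_{\mathbb R^t}\exp\{-|\lambda Y-X_tx|^2/2-W(x)\}\,dx,$$
and let $\tilde\Pi$ be the probability measure whose density is this integrand divided by $Z$.

Write $x=\lambda\hat\beta+\Sigma^{1/2}u$ with $u\sim N(0,I)$. By (4),
$$E_u|\Sigma^{1/2}(\nabla W-g)|^2\le\frac Cn\sum_{j\in t}\Lambda_j^2\Big\{\eta_n^2+\frac{(\hat\beta_j-\theta_j)^2+1/n}{\theta_j^2}\Big\}.$$
The right side is free of $\lambda$ and has expectation $O(\eta_n^2+1/L)$. By Lemma 1(ii), the difference between $W-E_uW$ and $g^T\Sigma^{1/2}u$ has $L^2$ norm $o_P(1)$. Both functions are centered and $C$-Lipschitz in $u$, so their exponential moments are bounded.

The inequality $|e^a-e^b|\le|a-b|(e^a+e^b)$ and Cauchy–Schwarz now give
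$$TV\big(\tilde\Pi,N(\lambda\hat\beta-\Sigma g,\Sigma)\big)=o_P(1).\tag{5}$$
We have $|\Sigma g|=O(n^{-1/2})$. By (A4), a centered normal variable of variance at most $\kappa/n$ exceeds $|\theta_j|/10$ in absolute value with probability at most $2e^{-3L}$. Hence $\tilde\Pi(\prod_jI_j)=1-o_P(1)$.

*Step 2: all other configurations, for bounded $D_n$.* For $x$ with support $S$, define
$$B=(S\setminus t)\cup\{j\in t:x_j\notin I_j\},\qquad G=t\setminus B.$$
Then $|B\cup G|\le2q$. For $b\in\mathbb R^B$ put $v=Q_GX_Bb$. By (2), $n|b|^2/\kappa\le|v|^2\le\kappa n|b|^2$. Let
$$F_B(b)=\int_{\mathbb R^G}\exp\Big\{-\tfrac12|\lambda z-X_Bb-X_Gu|^2-\sum_{j\in G}W_j(\lambda\theta_j+u_j)\Big\}du.$$
Translate $u$ by $(X_G^TX_G)^{-1}X_G^TX_Bb$, a vector of norm at most $\kappa|b|$. The Lipschitz bound gives
$$\Big|\log\frac{F_B(b)}{F_B(0)}-\lambda z^Tv+\frac{|v|^2}2\Big|\le C\sqrt n|b|.\tag{6}$$

The quantity $Z$ is the integral of $F_B(b)\exp\{-\sum_{B\cap t}W_j(\lambda\theta_j+b_j)\}$ over $b_{B\cap t}$, with $b_{B\setminus t}=0$. Restrict this integral to $|b_j|\le n^{-1/2}$, and apply Jensen's inequality to the linear term in (6). This yields
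$$Z\ge F_B(0)\prod_{j\in B\cap t}\big(cn^{-1/2}e^{-V_j}\big).\tag{7}$$

For each $B$, the vectors $v$ form a subspace of dimension $|B|$. By Lemma 1(i) and a union bound, the event
$$\Omega=\{|z^Tv|\le3\sqrt{|B|L}\,|v|\text{ for all such }B\text{ and all }b\}$$
has probability tending to one.

Now take $B\ne\emptyset$ and $b=(x-\theta)_B$, and put $\ell=z^Tv-|v|^2/2$. Since $|b_j|\ge|\theta_j|/2$ on $B$, the vector $(x-\lambda\theta)_B$ differs from $b$ by at most $2\eta_n|b|$. On $\Omega$ we have $\ell\le9|B|L/2$. Put $\epsilon=\delta/5$. By (6), on $\Omega$ and for large $n$,
$$\log\frac{F_B((x-\lambda\theta)_B)}{F_B(0)}\le\ell+o(1)(|B|L+|v|^2)\le(1-\epsilon)\ell+\delta|B|L+\frac{\epsilon|v|^2}8.\tag{8}$$
The last expression is free of $\lambda$. We use the standard fractional moment bound $E_0e^{(1-\epsilon)\ell}\le e^{-\epsilon|v|^2/4}$.

By (A2), the unnormalized posterior mass belonging to $B$ is at most
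$$Kw(t)\int F_B((x-\lambda\theta)_B)\prod_{j\in B}\nu_j(dx_j),$$
where $\nu_j=\omega\pi$ for $j\notin t$, and $\nu_j=\pi1_{I_j^c}+e^{KL}\delta_0$ for $j\in t$. Sum over $B\ne\emptyset$ and divide by $w(t)Z$. By (7) and (8), on $\Omega$ the result is bounded by a variable free of $\lambda$, whose expectation is at most $K\{\prod_j(1+a_j)-1\}$. Here, with $c_1=\epsilon/(8\kappa)$,
$$a_j=e^{\delta L}\omega\int e^{-c_1nx^2}\pi(x)dx\quad(j\notin t),\qquad a_j=C\sqrt n\,e^{V_j+(K+\delta)L-c_1n\theta_j^2/4}\quad(j\in t).$$
Since $c_1A_0/4=K+3$, conditions (A3) and (A4) give $\sum_ja_j\to0$.

The mass belonging to $B=\emptyset$ is $w(t)Z\,\tilde\Pi(\prod_jI_j)$, and on that set the posterior is proportional to $\tilde\Pi$. Together with (5), this proves
$$\sup_{|\lambda-1|\le\eta_n}TV\big(\Pi(\beta\in\cdot\mid\lambda,Y),\ N(\hat\beta-\sigma\Sigma g,\sigma^2\Sigma)\big)=o_P(1).\tag{9}$$
The squared Hellinger distance between $N(\hat\beta-\Sigma g,\Sigma)$ and $N(\hat\beta,\Sigma)$ is $2(1-e^{-D_n/8})$. Both claims follow for bounded $D_n$.

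*Step 3: $D_n\to\infty$.* Let $d=\Sigma g/\sqrt{D_n}$. Then $d^T\Sigma^{-1}d=1$, $|d|^2\le\kappa/n$ and $g^Td=\sqrt{D_n}$. Let $T$ be the set of $\beta\in\mathbb R^t$ satisfying
$$\max_j\frac{|\beta_j-\theta_j|}{|\theta_j|}\le\frac14,\qquad\sum_j\Lambda_j^2\frac{(\beta_j-\theta_j)^2}{\theta_j^2}\le\frac{nD_n}{\sqrt L},\qquad|d^T\Sigma^{-1}(\beta-\hat\beta)|\le D_n^{1/4}.$$
Normal tail bounds and Markov's inequality give $E_0N(\hat\beta,\Sigma)(T)\to1$.

For $\beta\in T$ and $0\le r\le1$, the point $x=\lambda(\beta-rd)$ lies in $\prod_jI_j$. By (4), $|\nabla W(x)-g|^2=o(nD_n)$, so $d^T\nabla W(x)\sim\sqrt{D_n}$ uniformly. Moving from $\beta$ to $\beta-d$ therefore raises the log prior by $(1+o(1))\sqrt{D_n}$. It lowers the log likelihood by at most $\lambda^2(D_n^{1/4}+1/2)$. Hence, for large $n$,
$$\Pi(T\mid\lambda,Y)\le e^{-\sqrt{D_n}/2}\,\Pi(T-d\mid\lambda,Y)\le e^{-\sqrt{D_n}/2}.\tag{10}$$
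It follows that $\mathcal E_n(\beta_0)\to2$. ∎

**Proof of Theorem 2.** We first show that $\lambda$ is consistent. Up to a constant, its likelihood is
$$m(\lambda)=\sum_S\frac{w(S)}{w(t)}\lambda^n\int e^{-|\lambda Y-X_Sx|^2/2}\prod_{j\in S}\pi(x_j)\,dx.$$
In both cases of the theorem $sL=o(n)$, so every ratio $w(S)/w(t)$ is at most $e^{o(n)}$.

For $|\lambda-1|\le1/n$, keep only $S=t$ and $|x_j-\lambda\theta_j|\le n^{-1/2}$. Jensen's inequality and $\sum V_j=o(n)$ give $m(\lambda)\ge e^{-n/2-o_P(n)}$. This interval has prior probability at least $c/n$.

Let $q'=q$ if $qL=o(n)$, and $q'=\min(q,n/\sqrt{\log n})$ otherwise. There are $e^{o(n)}$ models of size at most $q'$. By Lemma 1(i), the maximum of $|P_{S\cup t}z|^2$ over them is $o_P(n)$. They therefore contribute at most
$$e^{o(n)}\lambda^n\exp\{-\lambda^2(n-o_P(n))/2\}$$
to $m(\lambda)$. For fixed $\eta>0$, the supremum of this bound over $|\lambda-1|>\eta$ is at most $e^{-n/2-c_\eta n+o_P(n)}$, with $c_\eta>0$.

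Larger models occur only when $\limsup p/n<1$. With probability tending to one, all residual sums of squares then exceed $cn$. Since $\pi\le K$, these models contribute at most
$$2^ne^{o(n)}\sup_\lambda\big(\lambda^ne^{-c\lambda^2n/2}\big)(C/\sqrt n)^{n/\sqrt{\log n}}\le e^{-cn\sqrt{\log n}}.$$
Thus $\Pi(|\lambda-1|>\eta_n\mid Y)=o_P(1)$ for some $\eta_n\to0$. If $D_n\to\infty$, then (10) finishes the proof.

Let $D_n$ be bounded. By (9), the posterior concentrates on model $t$ and on
$$U=\{\beta:\ |\beta_j-\theta_j|\le|\theta_j|/4\text{ for }j\in t,\quad|X_t(\beta-\hat\beta)|^2\le\sqrt n\}.$$
For $\beta\in U$ and $|\lambda-1|\le1/5$, we have $\lambda\beta\in\prod_jI_j$. The derivative in $\lambda$ of the log conditional posterior density is then
$$\frac{n+s+a_0-1}\lambda-\lambda(|Y-X_t\beta|^2+b_0)-\beta^T\nabla W(\lambda\beta)=n\Big(\frac1\lambda-\lambda\Big)+O_P\big(\sqrt{n(s+1)}\big),$$
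uniformly. Here we used $|\beta|\le C\sqrt s$ and $|\nabla W|\le C\sqrt n$.

Beyond a distance $O_P(\sqrt{(s+1)/n})$ from $1$, this density thus decays at exponential rate at least $\sqrt n$. Since $s^2=o(n)$, it follows that $s(\lambda-1)^2\to0$ in posterior probability. For such $\lambda$, the normal law in (9) is within $o(1)$ of $N(\hat\beta-\Sigma g,\Sigma)$ in total variation. Averaging over $\lambda$ completes the proof. ∎

**Proof of Lemma 2.** Let the true value be $\theta\in[\rho,1]^k$, and write $\Sigma=\Sigma_t$. Given $Y$, draw $x,x'$ independently from $N(\hat\beta,\Sigma)$. Each has marginal law $\Gamma_\theta$. The density in (1) has the form
$$R(x)=f(x)e^{-F(Y)},\qquad\text{where}\quad e^{F(Y)}\ge\int f\,dN(\hat\beta,\Sigma).\tag{11}$$

(i) We have $\min(1,|\log R|)\le C|\sqrt R-1|$. So (1) gives $E\min(1,|\log R(x)|)\le C\sqrt\epsilon$ and $\Gamma_\theta(f=0)\le\epsilon$. Let $\ell=\log f$ on $\{f>0\}$ and $\ell=0$ elsewhere. The term $F(Y)$ cancels in differences, so $E\min(1,|\ell(x)-\ell(x')|)\le C\sqrt\epsilon$.

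By Lemma 1(iv), a bound of the same order holds for two independent draws from $\Gamma_\theta$. Hence there is a real number $c_\theta$ with
$$\int\min(1,|\log f-c_\theta|)\,d\Gamma_\theta\le C\sqrt\epsilon.\tag{12}$$
Let $u$ be ten times the right side, and take $\epsilon_0$ so small that $u<1$. Then $\Gamma_\theta(|\log f-c_\theta|\le u)\ge0.9$.

If $\Gamma_\theta(\log f\ge l)\ge1/4$, it follows that $l\le c_\theta+u$. For $|\theta-\theta'|\le(\kappa n)^{-1/2}$, we have $TV(\Gamma_\theta,\Gamma_{\theta'})<0.4$. Therefore $\Gamma_{\theta'}(\log f\ge l-2u)\ge1/2$.

(ii) Here $E\sqrt R\ge\epsilon_1/2$ and $ER\le1$. Since $E\sqrt R\le\sqrt\alpha+\sqrt{P(R\ge\alpha)}$, a small enough $\alpha$ satisfies
$$P(R(x)\ge\alpha)\ge2\alpha\tag{13}$$
for every true value in $[\rho,1]^k$.

Suppose that $\Gamma_\theta(\log f\ge l)\ge\alpha/2$, and put $\psi(y)=N(y,\Sigma)(\log f\ge l)$. Then $P_\theta(\psi(\hat\beta)\ge\alpha/4)\ge\alpha/4$. Unless $\psi\equiv1$, Lemma 1(ii) and (iii) show that $\Phi^{-1}(\psi(\hat\beta))$ has variance at most one. Its mean changes by at most one when $\theta$ is replaced by $\theta'$. Two applications of Chebyshev's inequality give
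$$P_{\theta'}(\psi(\hat\beta)\ge\alpha_1)\ge1-\alpha,\qquad\alpha_1=\Phi\{\Phi^{-1}(\alpha/4)-1-3/\sqrt\alpha\}.$$
This also holds if $\psi\equiv1$.

On the event $\psi(\hat\beta)\ge\alpha_1$, (11) gives $F(Y)\ge l+\log\alpha_1$. Applying (13) at $\theta'$, we obtain $\log f(x)\ge l+\log(\alpha\alpha_1)$ with probability at least $\alpha$.

(iii) Take $\theta=\vartheta\mathbf 1$ with $\vartheta\in[\rho,1]$. By (2), a draw from $\Gamma_\theta$ can be written as $\vartheta\mathbf 1+\xi+\xi'$. Here $\xi,\xi'$ are independent centered normal vectors, $\xi'$ has covariance $2I/(\kappa n)$, and $E|\xi|^2\le2\kappa k/n$.

By Markov's inequality, we can fix $\xi$ so that $|\xi|^2\le6\kappa k/n$ and (12) holds conditionally, with a larger constant. The variables $U_j=\log\pi(\vartheta+\xi_j+\xi_j')$ are then independent. Put $\varphi_j(u)=E[e^{iuU_j};U_j>-\infty]$. For $0\le u\le1$, (12) gives $\prod_j|\varphi_j(u)|\ge1-C\sqrt\epsilon$, and hence
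$$\sum_j(1-|\varphi_j(u)|^2)\le C\sqrt\epsilon.$$
Integrate over $u$, using $1-\sin(x)/x\ge c\min(1,x^2)$. With independent copies $U_j'$, this yields
$$\sum_jE\min\{1,(U_j-U_j')^2\}\le C\sqrt\epsilon,$$
where the minimum is read as one if either variable is $-\infty$.

At least half of the indices have $\xi_j^2\le12\kappa/n$. So for one such $j$ and some real $c_\vartheta$, we have $E\min\{1,(U_j-c_\vartheta)^2\}\le C\sqrt\epsilon/k$. The likelihood ratio of $N(\vartheta,2/(\kappa n))$ to $N(\vartheta+\xi_j,2/(\kappa n))$ has bounded second moment. By Cauchy–Schwarz,
$$\int\min(1,|\log\pi-c_\vartheta|)\,dN(\vartheta,2/(\kappa n))\le C\epsilon^{1/4}/\sqrt k.$$
The argument after (12) now gives both claims. ∎

**Proof of Lemma 3.** Write $\Gamma_{i,\theta}=N(\theta,2\Sigma_i)$. Put $\rho_{-1}=\rho_0$, $l_0=l$ and $l_{i+1}=l_i-6h_i\rho_i\sqrt{\kappa kn_i}$. The assumptions imply $\rho_{i-1}\le\sqrt2\rho_i$ and
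$$\Gamma_{i,0}(|x|_\infty>\rho_i)\le2ke^{-n_i\rho_i^2/(4\kappa)}\le\alpha/4.\tag{14}$$

Suppose that some $\theta\in[\rho_i,3\rho_{i-1}]^k$ satisfies $\Gamma_{i,\theta}(\log f\ge l_i)\ge\alpha/2$. This is true for $i=0$. Every point of $[\rho_i,3\rho_i]^k$ can be reached from $\theta$, within $[\rho_i,1]^k$, in at most $6\rho_i\sqrt{\kappa kn_i}$ steps of length at most $(\kappa n_i)^{-1/2}$. Property $T$ gives
$$\Gamma_{i,\theta'}(\log f\ge l_{i+1})\ge\alpha\qquad\text{for all }\theta'\in[\rho_i,3\rho_i]^k.\tag{15}$$

We now pass to the next sample size. The laws $\Gamma_{i,\theta}$ and $\Gamma_{i+1,\theta}$ may be nearly singular, so we compare them through their convolution. Take independent $\xi\sim\Gamma_{i,0}$ and $\xi'\sim\Gamma_{i+1,0}$, and put $x=2\rho_i\mathbf 1+\xi+\xi'$.

Conditioning on $\xi'$ and using (14) and (15) gives $P(\log f(x)\ge l_{i+1})\ge3\alpha/4$. Thus
$$P(\log f(x)\ge l_{i+1},\ |\xi|_\infty\le\rho_i)\ge\alpha/2.$$
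Conditioning instead on $\xi$, we find $\theta\in[\rho_i,3\rho_i]^k$ with $\Gamma_{i+1,\theta}(\log f\ge l_{i+1})\ge\alpha/2$. By induction, (15) holds for $i=J$.

Finally, average $\Gamma_{J,\theta'}$ over $\theta'$ uniform on $[\rho_J,3\rho_J]^k$. This mixture has density at most $(2\rho_J)^{-k}$. By (14) and (15), it gives mass at least $\alpha/2$ to $\{\log f\ge l_{J+1}\}\cap[0,4\rho_J]^k$. That set therefore has volume at least $(\alpha/2)(2\rho_J)^k$, which proves the lemma. ∎

**Proof of Lemma 4.** We may assume $\mu_k([0,r]^k)>0$. Let $v$ be the mean of $X_S\beta_S$ when $S$ is uniform among sets of size $k$ and $\beta_S$ follows the normalized restriction of $\mu_k$ to $[0,r]^k$. Then $|v|^2\le\kappa mkr^2$. By Jensen's inequality,
$$\frac1{\Pi(\beta=0\mid Y)}\ge\binom{p_m}k\mu_k([0,r]^k)\exp\{z^Tv-\kappa mkr^2/2\}.$$
We have $z^Tv\ge-C|v|$ with probability greater than $1-\alpha$. This event meets the event $\Pi(\beta=0\mid Y)\ge\alpha$. The claim follows from $\binom pk\ge(p/k)^k$. ∎

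**Proof of Theorem 3.** (i) Here (3) and $\Delta_n\to0$ force $\gamma=0$ and $1\le\nu<2$. As $x\to0$,
$$|V'(x)|\asymp|x|^{-1}\log^{\nu-1}(1/|x|),\qquad xV''(x)\sim-V'(x).$$
So (A1) holds, and (A2) holds with $\omega=1$.

Splitting the integral at $nx^2=\log^{\nu+1}n$ gives $\int e^{-cnx^2}\pi(x)dx\le\exp\{-(r+o(1))\log^\nu n\}$. Since $r>c_0$, (A3) holds for small $\delta$. Also $L+V_j\le C\log p_n$, which gives (A4) for large $A$.

Uniformly over the parameter set,
$$D_n\le Cs_n/n+Cs_n\log^{2\nu-2}n/\log p_n=O(\Delta_n).$$
Theorem 1, applied to arbitrary sequences of true values, proves (i).

(ii) and (iii). We may replace $\rho_n$ by $2A\sqrt{P(n)/n}$, since this eventually shrinks the parameter set. Suppose that the conclusion is false. In case (ii) the error then tends to zero. In case (iii) it is eventually at most $2-\epsilon_1$, for some $\epsilon_1>0$.

Let $n_0\to\infty$ along a sequence on which $\Delta_{n_0}$ tends to its upper limit. Put $k=\min(s_{n_0},\lceil\log^2n_0\rceil)$, and let $f$ be the density of the absolutely continuous part of $\mu_k$.

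By Lemma 2, $f$ has $T(n,\rho_n,\alpha,h)$ for every $n\ge n_0$, with a constant $\alpha$. In case (ii), $h\to0$ as $n_0\to\infty$. In case (iii), $h$ is constant. Since $kP(n_0)/\log^2n_0\ge\min\{\Delta_{n_0}/2,P(n_0)\}$, both cases give
$$\frac{h\log n_0}{\sqrt{kP(n_0)}}\to0.\tag{16}$$
In both cases, (1) or (13) also gives $P(R\ge\alpha)\ge\alpha$ for every true value in the parameter set. At $\beta_0=0$ we have $R=\Pi(\beta=0\mid Y)$, so Lemma 4 applies at all $m\ge n_0$.

We next find a starting level for Lemma 3. Consider sample size $n_0$ and the true value $\rho_{n_0}\mathbf 1$ on $t=\{1,\dots,k\}$. Keeping only the null model in the normalizing constant of the posterior gives, in (11),
$$e^{F(Y)}\ge\det(2\pi\Sigma_t)^{-1/2}e^{-|P_tY|^2/2}\ge e^{-|P_tY|^2/2}.$$
Since $E|P_tY|^2\le CkP(n_0)$, Markov's inequality and $P(R\ge\alpha)\ge\alpha$ show that $\log f(x)\ge-CkP(n_0)$ with probability at least $\alpha/2$.

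Fix constants $N,b\ge2$. Let $J=\lceil(N-1)\log_2n_0\rceil$ and $n=2^Jn_0$. Because $\log k=o(P(n_0))$, Lemma 3 applies and gives
$$\log\mu_k([0,4\rho_n]^k)\ge-CkP(n_0)-\frac k2\log n-ChN\log n_0\sqrt{kP(n)}.$$
Lemma 4, at sample size $m=\lfloor n/b\rfloor$, gives
$$\log\mu_k([0,4\rho_n]^k)\le-kP(n)\{b^{-\gamma}-C/b+o(1)\}.$$
The constants $C$ do not depend on $N$ or $b$.

The ratio $P(n)/\log n$ is eventually nondecreasing and $n\ge n_0^N$, so $P(n_0)\le P(n)/N$. Compare the two bounds, divide by $kP(n)$, and use (16). In the limit,
$$b^{-\gamma}-\frac Cb-\lim\frac{\log n}{2P(n)}\le\frac CN.$$
By (3), the displayed limit is less than one, and it is zero if $\gamma>0$. Since $\gamma<1$, the left side is positive for a large $b$. Taking $N$ large gives a contradiction. ∎

**Proof of Theorem 4.** (i) Let $a<a^*$. We can choose $r>\gamma/(1-\gamma)$ with $a(4r+2)<1-\zeta$. The stated density satisfies (A1), and
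$$\int e^{-cnx^2}\pi(x)dx\le C\exp(-c'n^{r/(r+1)}).$$
Since $r/(r+1)>\gamma$, (A3) holds. The inequality $2a(r+1)<1$ gives $1-2a>\max(2ar,\gamma)$, and hence (A4). Finally, $D_n\le Cn^{\zeta-1+a(4r+2)}\to0$. Theorem 1 applies.

Conversely, suppose that a fixed product prior works for some $a\ge a^*$. It then works for $a=a^*$, so take $\rho_n=n^{-a^*}$. Apply Lemma 2(iii) with $k=s_n$. The density of the absolutely continuous part of $\mu_1$ has $T(n,\rho_n,\frac12,h_n)$, where $h_n=o(n^{-\zeta/2})$. Thus
$$h_n\rho_n\sqrt n=o(n^{\chi}),\qquad\chi=\frac{\gamma(1-\zeta)}{1+\gamma}.$$
Fix a large $n_0$. The last claim of Lemma 2(iii) supplies a finite starting level. Lemma 3 in dimension one gives, along $n=2^Jn_0$,
$$\log\mu_1([0,4\rho_n])\ge\begin{cases}\log\rho_n-o(\log n),&\gamma=0,\\-o(n^\chi),&\gamma>0.\end{cases}$$

If $\gamma=0$, apply Lemma 4 with $m=\lfloor\rho_n^{-2}\rfloor$. It yields $\log p_m\le(\frac12+o(1))\log m$, contrary to (3).

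If $\gamma>0$, apply it with $m=\lfloor n^{\chi/\gamma}/b\rfloor$. It yields
$$\log\mu_1([0,4\rho_n])\le-(cb^{-\gamma}-C/b)n^\chi+C.$$
For large $b$ this is again a contradiction.

(ii) Suppose that the error tends to zero, and take $\rho_n=2A\sqrt{P(n)/n}$. Lemma 2 holds for arbitrary model weights. By its part (iii), $\pi$ has $T(n,\rho_n,\frac12,h_n)$ for large $n$, with
$$h_n\rho_n\sqrt n\le C(\log n)^{-3/2}.$$
This is summable along $n=2^Jn_0$. By Lemma 3, $\int_0^{4\rho_n}\pi\ge c\rho_n$ along that sequence. Since $\rho_n\to0$, this contradicts $\pi(x)\to0$ as $x\to0$. ∎

**Proof of Theorem 5.** First suppose that the positive support of $\mu$ has infimum $x_*>0$. Take $\theta_i=3x_*/4$. The posterior then concentrates at $x_*$, the nearest support point of the prior, and both claims follow.

Otherwise $U(x)=-\log\mu((0,x])$ is finite for $x>0$ and tends to infinity as $x\downarrow0$. Since $e_n\le\frac12+U(n^{-1/2})$, the ratio $\sqrt{U(x)}/\log(1/x)$ is unbounded near zero.

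Choose $x_0$ with $U(x_0)\ge1$, and define
$$U_i=U(x_i),\qquad x_{i+1}=x_i\Big(1-\frac1{2\sqrt{U_i}}\Big).$$
Then $x_{i+1}\ge x_i/2$. Also $x_i\downarrow0$, since a positive limit would keep $U_i$ bounded. If $U_{i+1}-U_i\le C$ for all $i$, then
$$\sqrt{U_{i+1}}-\sqrt{U_i}\le\frac C{2\sqrt{U_i}}\le C\log\frac{x_i}{x_{i+1}}.$$
Summing would give $\sqrt{U(x)}=O(\log(1/x))$. Hence $U_{i+1}-U_i\to\infty$ along a subsequence.

On this subsequence take $\theta_i=x_{i+1}$ and $n_i=\lceil4U_i/x_i^2\rceil$. Then $x_i-\theta_i\sim n_i^{-1/2}$, $n_i\theta_i^2\sim4U_i$ and $y=\theta_i+O_P(n_i^{-1/2})$. Integrate $e^{-n_i(y-x)^2/2}$ against the prior over three regions.

- The interval $(\theta_i,x_i]$ contributes at least $e^{-U_i-O_P(1)}$.
- The interval $(0,\theta_i]$ contributes at most $e^{-U_{i+1}}=o(e^{-U_i})$.
- The half-line $(-\infty,0]$, including the null, contributes at most $e^{-(2+o_P(1))U_i}$.

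The first contribution dominates the other two, which proves both claims. ∎
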